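# Nesting Depth and the Limits of Causal Learning from Confounded Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

Observational time series are an attractive substitute for experiments, and graphical algorithms decide exactly which causal effects they identify. However, when hidden confounders link consecutive time points, the resulting formulas can involve the entire history, and finite-sample bounds based on confounded components grow exponentially with the horizon. We determine how much history and how many trajectories are needed in the worst case. The answer is governed by the nesting depth $k$ of the identification. For series of bounded width with uniformly positive mechanisms, a windowed plug-in estimator attains error $\varepsilon$ from the last $O(k+\log(1/\varepsilon))$ time points of $(2^k/\varepsilon)^{O(1)}$ trajectories, whatever the horizon. At constant accuracy, a window of length $\Omega(k)$ and $2^{\Omega(k)}$ trajectories are both necessary. In particular, we construct two time-invariant, geometrically ergodic models with the same stationary observational law and nearly opposite treatment effects, on a diagram that identifies the effect at every finite horizon.

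## 1 Introduction

In many applications, a system is treated and measured repeatedly, and the effect of a treatment must be learned from observational records. Given a causal diagram, the identification algorithm either expresses the effect through the observational law or shows that this is impossible (Tian and Pearl, 2002; Shpitser and Pearl, 2006; Huang and Valtorta, 2008).

Applying such an expression to a long series raises two difficulties: 1) history: the expression may use every variable since the process began, whereas the data cover only a recent window; 2) sample size: the expression may nest many ratios, each of which can magnify estimation error. One might expect both difficulties to disappear when every mechanism is noisy, since the process then forgets its past geometrically fast.

As a motivating example, consider a daily dose $X_t$ and a daily response $Y_t$. The dose affects the response, which affects the next dose. The physician also reacts to an unrecorded early sign of tomorrow's response, and to an unrecorded supply condition that affects tomorrow's dose as well. The diagram is
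$$X_t\to Y_t\to X_{t+1},\qquad X_t\leftrightarrow X_{t+1},\qquad X_t\leftrightarrow Y_{t+1}. \tag{1}$$
We call it the *ladder*. For a series started at time 1, the effect of $X_T$ on $Y_T$ is identifiable for every $T$. We show that deleting the first day's record can nevertheless make the effect impossible to learn, however long the series is.

### 1.1 Contributions

First, we propose a windowed estimator whose history and sample requirements depend on the nesting depth, but not on the horizon or on the size of the confounded components. It needs no weak-dependence assumption.

Second, we prove that identifiability at every finite horizon does not imply identifiability from the stationary law, even under time invariance and uniform positivity. The unresolved ambiguity can span almost the whole range of the outcome.

Finally, we prove an exponential sample lower bound when the whole history is recorded. Together, these results give the worst-case orders $\Theta(k)$ for the window and $2^{\Theta(k)}$ for the sample size.

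### 1.2 Related Works

Bhattacharyya et al. (2020, 2021) give finite-sample versions of the identification algorithm. Their bounds are at least exponential in the size of the largest confounded component, and they leave the improvement of this dependence open. In a time series, that size can be proportional to the horizon. For effects on the last time point, we replace it by the nesting depth and show that the new dependence has the right exponential order.

Schulman and Srivastava (2016) show that the identification map on $n$ variables can have condition number $\exp(n^{0.49})$. Gordon et al. (2021) give upper bounds for small confounded components and show that equivalent formulas can differ in stability. Bellot (2026) also studies instability in causal estimation. Our Theorem 3 gives amplification $\exp(\Omega(n))$ between two valid models, so it applies to every formula and estimator. It holds with bounded degree, bounded alphabets, uniform positivity and a single treated variable.

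Blondel et al. (2017) study identification in dynamic networks with hidden confounders. Jahn et al. (2025) show that identifiability in a periodic diagram can be *decided* from a segment of bounded length. Our Theorem 2 shows that the effect itself may be undetermined by every stationary segment.

Our proofs borrow three ideas: the minorization argument for filter stability (Cappé et al., 2005), the use of mean-zero latent perturbations to generate interactions (Evans, 2018), and the certification of equivalent hidden Markov models by a linear map (Ito et al., 1992). The ladder chains together copies of the "napkin" diagram (Pearl and Mackenzie, 2018).

### 1.3 Organization of the Paper

Section 2 introduces the model and the nesting depth. Section 3 presents the estimator, Section 4 states the guarantees, and Section 5 discusses their limits. All proofs are in the Supplementary Materials.

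## 2 Preliminaries

### 2.1 Confounded Time Series

A *dynamic diagram* of width $w$ and horizon $T$ has vertex set $V=V_1\cup\dots\cup V_T$, with $|V_t|\le w$. Its directed edges are acyclic and run from $V_t$ into $V_t\cup V_{t+1}$. Its bidirected edges join vertices in equal or consecutive layers. Longer lags are handled by merging layers. We write $t(j)$ for the layer of $j$ and fix a topological order that respects time.

A *model* attaches an independent latent variable, on an arbitrary space, to each bidirected edge. Each vertex $j$ has a known finite alphabet and a mechanism $p_j(v_j\mid v_{\mathrm{pa}(j)},U)$, which uses only the latents incident to $j$.

**Assumption 1 (Uniform Positivity).** All mechanisms satisfy $p_j\ge\delta$, where $\delta\in(0,1/2]$.

In particular, alphabets have at most $1/\delta$ elements. Put $\rho=1-\delta^w\in[1/2,1)$, and let $Z_t$ collect the latents shared by layers $t$ and $t+1$. The pairs $(v_{V_t},Z_t)$ form a Markov chain. Since $Z_t$ is fresh and each configuration of a layer has conditional probability at least $\delta^w$, every step contracts total variation by the factor $\rho$.

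A model is *time-invariant* if the same edges, latent laws and mechanisms are used at all times. It then has a unique stationary law. Its horizon-$T$ version is obtained by fixing the values in layer 0 and integrating out latents left with a single child.

Let $O\subseteq V_T$ be the outcome variables, and let $I\subseteq V\setminus O$ be the treated variables, at arbitrary times. For a function $g$ with values in $[0,1]$, our target is
$$\tau=\mathbb E[g(v_O)\mid do(v_I)].$$

### 2.2 Identification and Nesting Depth

For $A\subseteq V$, define $Q[A](v)=\mathbb E\prod_{j\in A}p_j(v_j\mid v_{\mathrm{pa}(j)},U)$. Thus $Q[V]$ is the observational law $P$. The *districts*, or confounded components, of $A$ are its connected components under bidirected edges. A set $B\subseteq A$ is *ancestral in $A$* if it contains all parents in $A$ of its members.

Summing out childless vertices and using independence of the latents give two standard identities (Tian and Pearl, 2002):
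$$Q[B]=\sum_{v_{A\setminus B}}Q[A]\quad\text{if $B$ is ancestral in $A$},$$
$$Q[A]=Q[B]\,Q[A\setminus B]\quad\text{if $B$ is a union of districts of $A$}.$$

Let $D$ consist of $O$ and its ancestors in the diagram with $I$ removed. Then $\tau=\sum_{v_D}g(v_O)Q[D](v)$.

**Definition 1 (Nesting Depth).** The depth of the query is the least $k\ge1$ such that every district $S$ of $D$ admits a chain
$$V=A_0\supseteq A_1\supseteq\dots\supseteq A_k=S,$$
where each set is either ancestral in its predecessor or a union of its predecessor's districts.

The completeness theorem states that $P(v_O\mid do(v_I))$ is identifiable from the diagram exactly when such chains exist (Shpitser and Pearl, 2006; Huang and Valtorta, 2008; see Kivva et al., 2022, on positivity). Our proofs use only their sufficiency.

Depth can be small when districts are large. Suppose no treated variable shares a district with one of its children, as in front-door designs. If $S'$ is the district of $V$ containing $S$, then $V\supseteq S'\supseteq S'\cap D\supseteq S$ is a valid chain. Hence $k\le3$ at every horizon.

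In the ladder, $\{Y_1\}$ is a district and can be removed. Then $X_1$ is childless and can be removed, leaving a shorter ladder. The effect of $X_T$ on $Y_T$ therefore has depth at most $2T-1$.

## 3 Windowed Causal Learning

### 3.1 Identification Through One-Step Conditionals

Write $A_{\le j}=\{i\in A:i\le j\}$, and define $A_{<j}$ similarly. For $j\in A$, put
$$q_j^A=Q[A_{\le j}]/Q[A_{<j}].$$
This is a weighted average of $p_j$ over the latents. It is therefore a probability mass function in $v_j$, is at least $\delta$, and depends on no later coordinate. Moreover, $Q[A]=\prod_{j\in A}q_j^A$.

The identities above become update rules. If $B$ is a union of districts of $A$, then $q_j^B=q_j^A$ for $j\in B$. If $B$ is ancestral in $A$, then
$$q_j^B=\frac{\sum_h\prod_{i\in A_{\le j}}q_i^A}{\sum_h\prod_{i\in A_{<j}}q_i^A},\qquad j\in B, \tag{2}$$
where $h$ ranges over the values of $(A\setminus B)_{<j}$.

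### 3.2 The Windowed Estimator

We call our procedure WID, for **W**indowed **ID**entification.

> **Algorithm 1 (WID).**
>
> **Input:** the chains in Definition 1, and $N$ independent records of the last $L$ layers (all layers if $L\ge T$).
>
> 1. For $j$ in the window, let $\widehat q_j^V$ be the empirical conditional law of $v_j$ given the earlier variables in the window. For other $j$, let it be uniform.
> 2. For each district $S$ of $D$, follow its chain. At a district step, keep the estimates of the retained vertices. At an ancestral step, apply (2) to the estimates.
> 3. Let $S(j)$ be the district of $D$ containing $j$. Fix the coordinates outside $D\cup I$ arbitrarily.
>
> **Output:** $\widehat\tau=\sum_{v_D}g(v_O)\prod_{j\in D}\widehat q_j^{S(j)}(v)$, or zero if a denominator vanished.

The uniform factors cancel, so all calculations use tables with at most $\delta^{-wL}$ entries.

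**Intuition.** Statistical uncertainty enters only through the one-step probabilities in line 1. An error at time $s$ reaches time $t$ through (2) with weight of order $\rho^{t-s}$. These weights are summable, so each level of nesting costs a constant factor regardless of the horizon. However, that factor can exceed one. In the ladder, each time step adds two levels, and the resulting amplification can cancel the forgetting exactly.

## 4 Theoretical Guarantees

We begin with the upper bound.

**Theorem 1 (Convergence of WID).** There is $C=C(w,\delta)$ with the following property. Suppose Assumption 1 holds and the query has depth at most $k$. For $\varepsilon,\alpha\in(0,1)$, there is a window length $L\le C(k+\log(1/\varepsilon))$, depending only on $w,\delta,k,\varepsilon$, such that
$$N\ge(2^k/\varepsilon)^C\log(2/\alpha)\quad\Longrightarrow\quad \mathbb P(|\widehat\tau-\tau|\le\varepsilon)\ge1-\alpha.$$

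**Corollary 1 (Identification from the Stationary Law).** Consider time-invariant models satisfying Assumption 1, with finite sets $I$ and $O$ fixed relative to $T$. If the depth is bounded uniformly in $T$, then the stationary observational law determines the stationary effect.

Both results are proved in Supplementary S.1. We next show that the depth condition cannot be dropped.

On the ladder, write $\tau(x)=\mathbb E[g(Y_T)\mid do(X_T=x)]$. Call two models $M^+,M^-$ *$\gamma$-opposed* if, for some binary $g$ and treatments $x_0,x_1$,
$$\tau^+(x_1),\ \tau^-(x_0)\ge1-\gamma,\qquad \tau^+(x_0),\ \tau^-(x_1)\le\gamma .$$

**Theorem 2 (Necessity of the Whole History).** For every $\gamma\in(0,1/2)$, there are $\delta>0$ and two time-invariant ladder models with finite latent alphabets, satisfying Assumption 1, such that:

(i) they are $\gamma$-opposed at every horizon and in stationarity;

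(ii) at every horizon $T$, they give the same law to $(X_t,Y_t)_{2\le t\le T}$;

(iii) their stationary observational laws coincide.

Thus no method can decide which treatment is better from stationary data, even from an infinite trajectory. Recording the first time point restores identifiability, but the statistical cost can be exponential.

**Theorem 3 (Sample Lower Bound).** For every $\gamma\in(0,1/2)$, there are constants $\delta,c,C>0$ with the following property. For every $T$, there are $\gamma$-opposed ladder models satisfying Assumption 1, with latent alphabets of size at most $C$, whose full observational laws satisfy
$$\max_v\left|\log\frac{P^+(v)}{P^-(v)}\right|\le C2^{-T/2}.$$
Any estimator of $\tau(x_1)$ that has error below $1/2-\gamma$ with probability at least $2/3$ in both models needs $N\ge c2^T$ complete trajectories.

The proofs are in Supplementary S.2. Taking $T=\lfloor(k+1)/2\rfloor$ and $\gamma<1/2-\varepsilon$ gives matching orders.

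**Corollary 2 (Minimax Orders).** Fix $w\ge2$, $\varepsilon\in(0,1/2)$ and a sufficiently small $\delta>0$. Consider all dynamic diagrams of width $w$, all queries of depth at most $k$, and all models satisfying Assumption 1. To guarantee error at most $\varepsilon$ with probability $2/3$, the shortest sufficient window has length $\Theta(k)$, and the smallest sufficient sample has size $2^{\Theta(k)}$.

## 5 Discussion

Rapid mixing of a confounded process does not by itself justify discarding its early history. Bounded nesting depth does, and it also gives a polynomial sample size.

Our lower bounds are worst-case statements. They use finely tuned mechanisms, and their alphabets and positivity constants, although independent of the horizon, are far from practical. Theorem 3 also uses time-varying mechanisms. This is unavoidable on the ladder, where a time-invariant effect can be read from $(X_1,Y_1)$. We have not shown that every diagram of large depth is hard. A graphical criterion that is both necessary and sufficient for identification from the stationary law remains open.

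# Supplementary Materials

## S.1 Proof of Theorem 1 and Corollary 1

The proof has four steps. We show that the true conditionals forget the past, propagate errors through one level of nesting, bound the error of the final sum, and control the initial estimates.

***Step 1.*** We start with forgetting.

**Lemma S1.** If $j\in A$ and $v,v'$ differ only in layers up to $r$, then $|q_j^A(v)-q_j^A(v')|\le4\rho^{t(j)-r}$.

*Proof.* Put $t=t(j)$. Since $\rho\ge1/2$, we may assume $t>r+2$. The quantity $q_j^A(v)$ is the mean of $p_j$ under the latent law tilted by $\prod_{i\in A_{<j}}p_i$.

After integrating out its internal latents, layer $s$ contributes to the tilt a factor $H_s(Z_{s-1},Z_s)\in[\delta^w,1]$. Under the tilted law, $(Z_s)$ is a Markov chain. Its kernel from $z'$ to $z$ at step $s$ is proportional to
$$H_s(z',z)\,B_s(z)\,\mathbb P(Z_s\in dz),\qquad B_s(z)=\mathbb E\Big[\prod_{s'>s}H_{s'}\,\Big|\,Z_s=z\Big].$$
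After normalization, this kernel dominates $\delta^w$ times a probability measure that does not depend on $z'$. It therefore contracts total variation by $\rho$.

The kernels with $s\ge r+2$ are the same for $v$ and $v'$. So is the tilted conditional mean of $p_j$ given $Z_{t-1}$, which lies in $[0,1]$. The difference is thus at most $\rho^{t-r-2}\le4\rho^{t-r}$. ∎

***Step 2.*** For estimated conditionals on $A$, define
$$e^A(j)=\max_v|\widehat q_j^A(v)-q_j^A(v)|,\qquad \|e^A\|=\max_{j\in A}\rho^{(T-t(j))/2}e^A(j).$$
Put $C_1=8w\delta^{-2}/(1-\sqrt\rho)$.

**Lemma S2.** Suppose all $\widehat q_j^A\ge\delta/2$. After one step of a chain from $A$ to $B$, all $\widehat q_j^B$ are conditional mass functions bounded below by $\delta/2$, and $\|e^B\|\le C_1\|e^A\|$.

*Proof.* A district step changes nothing, so consider an ancestral step. Formula (2) makes $\widehat q_j^B$ an average of $\widehat q_j^A$, with weights that do not depend on $v_j$. This proves the first claim.

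Fix $j\in B$ and $v$. In (2), replace the true factors by their estimates one at a time, in increasing order. Consider the replacement of factor $i<j$, and let $h'$ denote the values of $(A\setminus B)_{\le i}$. The set $B'=A_{\le i}\cup B$ is ancestral in $A$. Summing the true factors after $i$ over the remaining coordinates of $h$ therefore gives $Q[B'_{\le j}]/Q[A_{\le i}]$ in the numerator and $Q[B'_{<j}]/Q[A_{\le i}]$ in the denominator.

Consequently, just before the replacement, the ratio is a weighted average $\mathbb E f$ over $h'$ of $f=q_j^{B'}$. The replacement multiplies the weights by $R=\widehat q_i^A/q_i^A$, where $R\ge\delta/2$ and $|R-1|\le e^A(i)/\delta$. By Lemma S1, $f$ varies over $h'$ by at most $4\rho^{t(j)-t(i)}$. The ratio therefore changes by
$$\frac{|\mathbb E[(R-1)(f-\mathbb Ef)]|}{\mathbb ER}\le8\delta^{-2}\rho^{t(j)-t(i)}e^A(i).$$
The last replacement, at $i=j$, changes it by at most $e^A(j)$. Hence
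$$\rho^{(T-t(j))/2}e^B(j)\le8\delta^{-2}\|e^A\|\sum_{i\le j}\rho^{(t(j)-t(i))/2}\le C_1\|e^A\|.\qquad∎$$

***Step 3.*** Recall that $q_j^D=q_j^{S(j)}$. In $\tau=\sum g\prod_{j\in D}q_j^D$, again replace the factors in increasing order.

When factor $i$ is replaced, the earlier factors form a probability distribution. The later factors and $g$ sum to the true conditional mean of $g$ given $v_{D_{\le i}}$ under $Q[D]$. Under $Q[D]$, the chain $(v_{D\cap V_t},Z_t)$ contracts by $\rho$ per step, as in Section 2.1. That conditional mean thus varies by at most $\rho^{T-t(i)}$.

The difference $\widehat q_i^{S(i)}-q_i^{S(i)}$ sums to zero over at most $1/\delta$ values. Therefore
$$|\widehat\tau-\tau|\le\delta^{-1}\sum_{i\in D}\rho^{T-t(i)}e^{S(i)}(i)\le C_1^{k+1}\|e^V\|, \tag{S1}$$
provided the initial estimates are at least $\delta/2$.

***Step 4.*** Consider the events that specify the values of an initial segment of the window. There are at most $wL\delta^{-wL}$ of them, and each has probability at least $\delta^{wL}$. Put $\Delta=\delta^{wL+1}\rho^{L/2}/8$. By Hoeffding's inequality, all their frequencies are accurate to within $\Delta$, with probability at least $1-\alpha$, once
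$$N\ge\frac1{2\Delta^2}\log\frac{2wL\delta^{-wL}}{\alpha}. \tag{S2}$$

On this event, each empirical conditional is within $4\Delta\delta^{-wL}=\delta\rho^{L/2}/2$ of the true conditional given the earlier window variables. The latter is an average of $q_j^V$ over the layers before the window. It is at least $\delta$ and, by Lemma S1, within $4\rho^{t(j)-T+L}$ of $q_j^V$. Outside the window, the error is at most one and its weight is at most $\rho^{L/2}$.

Thus all initial estimates are at least $\delta/2$, and $\|e^V\|\le5\rho^{L/2}$. Choose the least $L$ with $5C_1^{k+1}\rho^{L/2}\le\varepsilon$. Then (S1) and (S2) prove Theorem 1.

For Corollary 1, take two models with the same stationary observational law. As $T\to\infty$, their window laws and effects converge to the stationary ones. Run WID with the common stationary window law in place of the frequencies. For large $T$, this input is accurate to within $\Delta$ for both models, so both effects are within $\varepsilon$ of the same output. Let $T\to\infty$ and then $\varepsilon\to0$. ∎

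## S.2 Proof of Theorems 2 and 3

The proof has three steps. We first show that a sequence of small latent reweightings obeying a certain recursion can be realized by a model with independent latents. We then solve the recursion in an example. Finally, a fixed point gives Theorem 2 and a growing orbit gives Theorem 3. All norms in this section are maximum norms.

***Step 1.*** Fix finite alphabets $\mathcal X,\mathcal Y$ of size at least two, and a finitely supported pair $\ell=(u,f)$ with independent components. Let $\ell',\ell_1,\ell_2,\dots$ be independent copies of $\ell$.

A *stage* is a pair of mechanisms $\mu(x\mid u,\ell')$ and $\pi(y\mid x,f)$ whose entries are at least a fixed $\delta_0>0$. A *weight* is a positive function $\omega(\ell)$ of mean one. Define
$$z_\omega(x,y,\ell')=\mathbb E_\ell[\omega\mu\pi],\qquad \pi_\omega(y\mid x)=\frac{\mathbb E_{\ell'}z_\omega}{\sum_y\mathbb E_{\ell'}z_\omega},\qquad m_\omega=\frac{z_\omega}{\pi_\omega}.$$
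Note that $\mathbb E_{\ell'}m_\omega$ is a mass function in $x$ that does not depend on $y$. We say that the stage *sends $\omega$ to $\omega'$* if
$$\sum_xm_\omega(x,y,\ell')=\omega'(\ell')\qquad\text{for all }y,\ell'. \tag{S3}$$

**Lemma S3 (Realization).** There are $\varepsilon_0>0$ and finite latent alphabets, depending only on $\mathcal X,\mathcal Y,\delta_0$ and the law of $\ell$, with the following property. Suppose stage $(\mu_t,\pi_t)$ sends $\omega_t$ to $\omega_{t+1}$ for $t\le T$, and $\|\omega_t-1\|\le\varepsilon_0$ for $t\le T+1$. Then some ladder model, with all mechanisms at least $\delta_0/2$, has observational law
$$P(x_1,y_1,\dots,x_T,y_T)=\mathbb E\Big[\omega_1(\ell_1)\prod_{t=1}^T\mu_t(x_t\mid u_t,\ell_{t+1})\,\pi_t(y_t\mid x_t,f_t)\Big] \tag{S4}$$
and satisfies $P(Y_t=y\mid do(X_t=x))=\pi_{\omega_t}(y\mid x)$, computed from stage $t$. If the stages and weights do not depend on $t$, a single time-invariant model works for all $T$.

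*Proof.* Constants $C$ depend only on $\mathcal X,\mathcal Y,\delta_0$ and the law of $\ell$. We will choose $\varepsilon_0\le\lambda_1\le\lambda_0\le1/2$. Parts (a)–(c) concern one stage and one weight. The symbol $\bar y$ denotes the preceding outcome.

*(a) Enlarged latents.* Put $\Delta\pi=\pi_\omega-\mathbb E_f\pi$ and $\Delta m=m_\omega-\mathbb E_u\mu$. The ratio of $z_\omega$ to $(\mathbb E_u\mu)(\mathbb E_f\pi)$ lies in $[1-\varepsilon_0,1+\varepsilon_0]$. Hence $\|\Delta\pi\|,\|\Delta m\|\le C\varepsilon_0$.

Fix bases $(d_i)$, $(e_j)$ and $(e'_j)$, respectively, of the spaces
$$\mathcal D=\Big\{d(x,y):\sum_yd=0\Big\},\qquad \mathcal E=\Big\{e(x,\ell',\bar y):\sum_xe=0\Big\},$$
$$\mathcal E'=\Big\{e'(x,y,\ell',\bar y):\sum_xe'=0,\ \mathbb E_{\ell'}e'=0\Big\}.$$
Let $U=(u,\xi,\xi')$ and $F=(f,\zeta)$, where $\xi,\xi',\zeta$ are vectors of fresh independent uniform signs. Define
$$\widetilde\pi(y\mid x,F)=\pi+\Delta\pi+\lambda_0\sum_i\zeta_id_i,$$
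$$G_{x,\bar y,U}(\ell',y)=\mu+\Delta m+\lambda_0\sum_j\xi_je_j+\lambda_1\sum_j\xi'_je'_j.$$
Set $J=\widetilde\pi\,G$, a random function of $(x,y,\ell',\bar y)$. Averaging over the independent variables $U$ and $F$ gives
$$\mathbb EJ=z_\omega,\quad \mathbb E[\xi_jJ]=\lambda_0\pi_\omega e_j,\quad \mathbb E[\zeta_i\xi_jJ]=\lambda_0^2d_ie_j,\quad \mathbb E[\zeta_i\xi'_jJ]=\lambda_0\lambda_1d_ie'_j. \tag{S5}$$

*(b) Correcting a discrepancy.* Let $\mathcal Z$ be the space of functions $z(x,y,\ell',\bar y)$ with $\sum_{x,y}\mathbb E_{\ell'}z=0$ for every $\bar y$. We construct a linear map $R$ from $\mathcal Z$ to mean-zero functions of the signs, such that $\mathbb E[(Rz)J]=z$ and
$$\|Rz\|\le\frac{C\|z\|}{\lambda_0\lambda_1}\ \text{ always},\qquad \|Rz\|\le\frac{C\|z\|}{\lambda_0^2}\ \text{ if }\sum_{x,y}z\equiv0. \tag{S6}$$

Fix $x^\circ\in\mathcal X$ and distinct $y^\circ,y^*\in\mathcal Y$. For each $a\in\mathcal X$, fix some $a^\dagger\ne a$. Write $1_a$ for the indicator of $a$. We split $z$ into three pieces.

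First, $h=\sum_{x,y}z$ has mean zero in $\ell'$. Therefore
$$z^{(1)}:=1_{x^\circ}(x)1_{y^\circ}(y)h=\big[1_{x^\circ}(x)(1_{y^\circ}-1_{y^*})(y)\big]\cdot\big[(1_{x^\circ}-1_{x^{\circ\dagger}})(x)\,1_{y^\circ}(y)\,h\big]$$
is a product of elements of $\mathcal D$ and $\mathcal E'$.

Second, $e=\sum_y(z-z^{(1)})$ belongs to $\mathcal E$. Put $z^{(2)}=\pi_\omega e$.

Third, $z^{(3)}=z-z^{(1)}-z^{(2)}$ sums to zero over $y$. Therefore
$$z^{(3)}=\sum_{a\in\mathcal X}\sum_{b\ne y^*}\big[1_a(x)(1_b-1_{y^*})(y)\big]\cdot\big[(1_a-1_{a^\dagger})(x)\,z^{(3)}(a,b,\ell',\bar y)\big]$$
is a sum of products of elements of $\mathcal D$ and $\mathcal E$.

Expand the three pieces in the fixed bases. The coefficients are linear in $z$ and bounded by $C\|z\|$. Define $Rz$ by replacing each term with its product of signs from (S5), divided by the corresponding power of $\lambda_0$ and $\lambda_1$. Only $z^{(1)}$ involves $\lambda_1$, and it vanishes when $h\equiv0$. This proves (S6).

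*(c) Translating weights.* Let $\mathcal W$ be the space of functions $W(\ell,\bar y)$ whose mean $\overline W=\mathbb E_\ell W$ does not depend on $\bar y$. For $W\in\mathcal W$, put $W^\circ=W(\cdot,y^\circ)$ and
$$z'=\mathbb E_\ell[(W-W^\circ)\mu\pi],\qquad z''=\mathbb E_\ell\big[(W^\circ-\overline W\omega)\{\mu\pi-(\mu+\Delta m)(\pi+\Delta\pi)\}\big].$$
We have $\sum_{x,y}z'\equiv0$. Also $z''\in\mathcal Z$, because applying $\sum_{x,y}\mathbb E_{\ell'}$ to either product in the braces gives one. For the second product, this uses that $\mathbb E_{\ell'}(\mu+\Delta m)$ does not depend on $y$. We may thus define the linear map
$$\Gamma W=\overline W+(W^\circ-\overline W\omega)+Rz'+Rz'',$$
whose values are functions of $(U,F)$. It satisfies
$$\Gamma\omega=1,\qquad \mathbb E[\Gamma W]=\overline W,\qquad \mathbb E[(\Gamma W)J]=\mathbb E_\ell[W(\ell,\bar y)\mu\pi]. \tag{S7}$$

The first two identities are immediate. For the third, the first two terms of $\Gamma W$ contribute
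$$\overline Wz_\omega+\mathbb E_\ell[(W^\circ-\overline W\omega)(\mu+\Delta m)(\pi+\Delta\pi)].$$
Adding $z''$ gives $\mathbb E_\ell[W^\circ\mu\pi]$, and adding $z'$ gives the claim. Moreover, (S6) yields
$$\|\Gamma W-W^\circ\|\le\frac{C\|W-W^\circ\|}{\lambda_0^2}+\frac{C\varepsilon_0\|W\|}{\lambda_0\lambda_1}. \tag{S8}$$

*(d) The model.* Apply (a)–(c) to stage $t$ and weight $\omega_t$, obtaining $\widetilde\pi_t,G^t,J_t,\Gamma_t$. For $t=T+1$, use stage $T$ with weight $\omega_{T+1}$. This is allowed because (a)–(c) did not use (S3).

Take independent copies $U_t,F_t$. Attach $U_t$ to $X_{t-1}\leftrightarrow X_t$ and $F_t$ to $X_{t-1}\leftrightarrow Y_t$, and fix $Y_0=y^\circ$. Give $Y_t$ the mechanism $\widetilde\pi_t(y\mid x,F_t)$. Give $X_t$ the mechanism
$$\widetilde\mu_t(x\mid\bar y,U_t,U_{t+1},F_{t+1})=\big(\Gamma_{t+1}G^t_{x,\bar y,U_t}\big)(U_{t+1},F_{t+1}).$$
This is well defined because $\mathbb E_{\ell'}G^t_{x,\bar y,U}(\ell',y)$ does not depend on $y$, so that $G^t_{x,\bar y,U}\in\mathcal W$.

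By (S3), $\sum_xG^t_{x,\bar y,U}=\omega_{t+1}$. Hence $\sum_x\widetilde\mu_t=\Gamma_{t+1}\omega_{t+1}=1$. Clearly $\sum_y\widetilde\pi_t=1$ as well. By the definitions and (S8),
$$\|\widetilde\pi_t-\pi_t\|+\|\widetilde\mu_t-\mu_t\|\le C\Big(\lambda_0+\frac{\lambda_1}{\lambda_0^2}+\frac{\varepsilon_0}{\lambda_0\lambda_1}\Big).$$
Here we used that only $\Delta m$ and the $\lambda_1$ term of $G^t$ depend on $y$. Choose $\lambda_0$, then $\lambda_1$, then $\varepsilon_0$, so that the right side is at most $\delta_0/2$. All mechanisms are then valid and at least $\delta_0/2$.

The interventional law of $Y_t$ is $\mathbb E_F\widetilde\pi_t=\pi_{\omega_t}$. If the stages and weights are constant, so are the mechanisms.

*(e) The observational law.* Let $o=(x_t,y_t,\dots,x_T,y_T)$. Let $K_t(o\mid U,F,\bar y)$ be the probability that the mechanisms from time $t$ onward produce $o$, given the inputs $U_t=U$, $F_t=F$ and $Y_{t-1}=\bar y$. Put
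$$K^0_t(o\mid\ell)=\mathbb E\Big[\prod_{s=t}^T\mu_s\pi_s\,\Big|\,\ell_t=\ell\Big],\qquad K_{T+1}=K^0_{T+1}=1.$$
We claim that, for all $W\in\mathcal W$ and all $\bar y$,
$$\mathbb E[(\Gamma_tW)\,K_t(o\mid U,F,\bar y)]=\mathbb E[W(\ell,\bar y)\,K^0_t(o\mid\ell)]. \tag{S9}$$

For $t=T+1$, this is the second identity of (S7). Assume it holds at $t+1$, and write $o=(x,y,o')$. Applying it to $G^t_{x,\bar y,U}$, with preceding outcome $y$, gives
$$K_t(o\mid U,F,\bar y)=\widetilde\pi_t(y\mid x,F)\,\mathbb E_{\ell'}\big[G^t_{x,\bar y,U}(\ell',y)K^0_{t+1}(o'\mid\ell')\big]=\mathbb E_{\ell'}\big[J_t\,K^0_{t+1}(o'\mid\ell')\big].$$
Multiply by $\Gamma_tW$, average over $(U,F)$, and use the third identity of (S7). This proves (S9) at time $t$. Taking $t=1$ and $W=\omega_1$ gives (S4). ∎

***Step 2.*** We now construct a stage that amplifies weights. Let $u$ be a uniform sign. Let $f$ equal each of $\pm1$ with probability $1/200$, and zero otherwise. Put $\sigma=uf$, write $\sigma'$ for its value at $\ell'$, and define
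$$\omega_{a,\eta}=1+a\sigma+\eta(\sigma^2-0.01).$$

Take $\mathcal Y=\{0,1,2,3\}$ and $x=(c,s,h)\in\mathcal Y\times\{\pm1\}^2$. For $\nu\in[0,0.99]$, set
$$\mu(x\mid u,\ell')=\tfrac1{16}\big\{1+\nu\sigma'(uh-s)+\nu(1-2\sigma'^2)uhs\big\}.$$
The braces take values in $\{1-\nu,1+\nu,1+3\nu\}$ and average to one over $x$.

Under $\pi$, the outcome differs from $c$ with probability $\kappa+\frac12 1\{f=h\}$, and is then uniform on the other three values. Here
$$b_0=\tfrac1{392},\qquad b_1=\tfrac1{400},\qquad \kappa=b_0-b_1(1+0.99\eta).$$
For $|\eta|\le0.01$, all entries of $\mu$ and $\pi$ are at least $\delta_0=10^{-6}$. We call this pair stage $(\nu,\eta)$. It does not depend on $a$.

**Lemma S4 (Amplification).** Let $|a|\le0.05$ and $|\eta|\le0.01$. Put $\theta=0.98\nu$, $\beta_1=b_1a/b_0$ and $\beta_0=-b_1a/(1-b_0)$. Stage $(\nu,\eta)$ sends $\omega_{a,\eta}$ to $\omega_{\phi_\nu(a),\chi_\nu(a)}$, where
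$$\phi_\nu(a)=\frac{\nu(1+\theta)}4\Big[\frac{3\beta_1}{1-\theta^2\beta_1^2}+\frac{\beta_0}{1-\theta^2\beta_0^2}\Big],\qquad \chi_\nu(a)=\frac{\nu\theta}2\Big[\frac{3\beta_1^2}{1-\theta^2\beta_1^2}+\frac{\beta_0^2}{1-\theta^2\beta_0^2}\Big].$$
Moreover,
$$\pi_{\omega_{a,\eta}}(Y\ne c\mid x)=b_0+\theta b_1as. \tag{S10}$$

*Proof.* Write $\omega=\omega_{a,\eta}$. For each fixed $u$, we have $\mathbb E_f\omega=1$ and
$$\mathbb E_f\big[\omega\,(\kappa+\tfrac121\{f=h\})\big]=\kappa+b_1(1+auh+0.99\eta)=b_0+b_1auh.$$
Hence $\mathbb E_f[\omega\pi]=\bar\pi(1+\beta uh)$, where $(\bar\pi,\beta)=(b_0/3,\beta_1)$ if $y\ne c$, and $(\bar\pi,\beta)=(1-b_0,\beta_0)$ if $y=c$. Multiplying by $\mu$ and averaging over $u$ gives
$$z_\omega=\frac{\bar\pi}{16}\big\{1-\nu\sigma's+\beta\nu\sigma'+\beta\nu(1-2\sigma'^2)s\big\}.$$

Its mean over $\ell'$ is $\bar\pi(1+\theta\beta s)/16$, which sums over $y$ to $1/16$. Thus $\pi_\omega=\bar\pi(1+\theta\beta s)$, proving (S10). It follows that
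$$16m_\omega=1+\frac{\nu\sigma'(\beta-s)-2\nu\beta s(\sigma'^2-0.01)}{1+\theta\beta s}.$$
The average of this expression over $s=\pm1$ is
$$1+\frac{\nu(1+\theta)\beta\,\sigma'+2\nu\theta\beta^2(\sigma'^2-0.01)}{1-\theta^2\beta^2}.$$
For every $y$, three values of $c$ give $\beta=\beta_1$ and one gives $\beta=\beta_0$. Averaging over $c$ proves (S3) with the stated weight. ∎

***Step 3.*** The function $\phi_\nu$ is odd and $\chi_\nu$ is even. On $|a|\le0.05$, they satisfy $|\phi_\nu(a)|\le3|a|$ and $|\chi_\nu(a)|\le3a^2<0.01$. Furthermore, $\phi_0\equiv0$ and
$$\phi'_{0.99}(0)=0.99\cdot1.9702\cdot\Big(0.735-\frac{0.245}{391}\Big)>1.43>\sqrt2.$$
Fix $0<a_*\le\min\{0.05,\varepsilon_0/6\}$ such that $\phi_{0.99}(a)\ge\sqrt2\,a$ on $[0,a_*]$. Every weight used below is then within $\varepsilon_0$ of one.

*A fixed point.* By continuity in $\nu$, some $\nu\in(0,0.99)$ satisfies $\phi_\nu(a_*)=a_*$. Put $\eta=\chi_\nu(a_*)$. The same stage $(\nu,\eta)$ sends each of $\omega_{a_*,\eta}$ and $\omega_{-a_*,\eta}$ to itself. Lemma S3 therefore gives two time-invariant models.

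Summing (S4) over $(x_1,y_1)$ leaves $\omega_1$ as the only factor involving $\ell_1$, and its mean is one. The two models thus give the same law to all observations from time 2 onward. Each converges to its stationary law, so their stationary observational laws coincide too.

*A growing orbit.* Now take $\nu=0.99$ and $a_T=a_*$. By the intermediate value theorem, choose successively $a_t\in(0,a_{t+1}/\sqrt2]$ with $\phi_\nu(a_t)=a_{t+1}$. Put $a_{T+1}=\phi_\nu(a_T)$, $\eta_1=0$ and $\eta_{t+1}=\chi_\nu(a_t)$. Apply Lemma S3 to the stages $(\nu,\eta_t)$, once with weights $\omega_{a_t,\eta_t}$ and once with weights $\omega_{-a_t,\eta_t}$.

Let $P^0$ be the law (S4) with $\omega_1=1$. Both resulting laws lie between $(1-a_1)P^0$ and $(1+a_1)P^0$. Hence
$$\Big|\log\frac{P^+}{P^-}\Big|\le3a_1,\qquad \mathrm{KL}(P^+\|P^-)\le\sum(P^+-P^-)\log\frac{P^+}{P^-}\le6a_1^2, \tag{S11}$$
where $a_1\le2^{-(T-1)/2}a_*$.

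*Enlarging the gap.* In both constructions, (S10) gives
$$P^\pm\big(Y_T\ne0\mid do(X_T=(0,s,1))\big)=b_0\pm s\Delta_*,\qquad \Delta_*=\theta b_1a_*>0,$$
and $\Delta_*$ does not depend on $T$.

Run $n=\lceil\log(1/\gamma)/(2\Delta_*^2)\rceil$ independent copies of each model, and regard corresponding variables as a single vector-valued variable. The diagram is still the ladder, and Assumption 1 holds with $\delta=(\delta_0/2)^n$. Let $x_1$ have every coordinate equal to $(0,1,1)$, and let $x_0$ have every coordinate equal to $(0,-1,1)$. Let $g$ indicate that more than $b_0n$ outcome coordinates are nonzero. By Hoeffding's inequality, the two product models are $\gamma$-opposed.

Taking products preserves time invariance and equality of laws. The fixed-point construction therefore proves Theorem 2.

For the growing orbit, taking products multiplies both bounds in (S11) by the constant $n$. This gives the pointwise bound of Theorem 3. An estimator with the stated accuracy distinguishes the two models with probability at least $2/3$, so their $N$-sample laws have total variation distance at least $1/3$. Pinsker's inequality then requires $6nNa_1^2\ge2/9$. Hence $N\ge c2^T$, which proves Theorem 3. ∎
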